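# Neural Collapse Without Labels in Deep Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep subspace clustering learns a representation together with a self-expressive matrix that should be block-diagonal. The scalable form of PRO-DSC (Meng et al., 2025) generates this matrix by Sinkhorn projection and penalizes the sum of its $k$ smallest Laplacian eigenvalues. However, a Sinkhorn matrix has no zero entries, so the penalty never vanishes. In this paper, we determine what it selects instead. At inverse temperature $\tau$, the penalty is at least $k(k-1)/(e^{\tau k/(k-1)}+k-1)$, with equality exactly when the embeddings form $k$ equal groups at the vertices of a regular simplex. This follows from a sharp extension of Hopf's inequality to all Ky Fan norms of exponential kernel matrices. Moreover, we prove stability with constants independent of sample size and dimension, and we find all global minimizers of the complete loss when the regularizer has a large weight. They have exactly $k$ clusters, but the loss does not distinguish nearly orthogonal class subspaces from subspaces that share all but one of their dimensions.

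## 1 Introduction

Subspace clustering partitions data by writing each point as a linear combination of the others and applying spectral clustering to the coefficient matrix $C$. Its deep variants learn the representation $Z$ jointly with $C$. Haeffele et al. (2021) showed that the joint optima of the standard models are degenerate. In response, Meng et al. (2025) proposed PRO-DSC, which adds a log-determinant term to keep $Z$ at full rank.

The theory of PRO-DSC treats $C$ as a free matrix. It obtains block-diagonal structure under a coherence condition, called CSC, which is checked empirically. The implemented model has two further ingredients. First, $C$ is the Sinkhorn projection of the Gram matrix of unit-norm embeddings $Y$. Second, $C$ is penalized by the block-diagonal regularizer of Lu et al. (2018), which vanishes exactly when the affinity graph has at least $k$ components.

These ingredients are in tension, because the Sinkhorn graph is always complete. We therefore ask: *how close to block-diagonal can a Sinkhorn affinity be, and which embeddings come closest?* The problem is non-convex and contains no labels. The competitors include unbalanced clusters, more than $k$ clusters, and points spread over subspaces or manifolds.

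In this paper, we answer the question for every $k$ and every temperature. The optimal geometry is the one called neural collapse in supervised learning (Papyan et al., 2020).

**Contributions.**

1. We prove a sharp bound on $(\sigma_1+\dots+\sigma_k)/\sigma_1$ for every diagonal scaling of an exponential kernel matrix on the unit ball. For $k=2$, it recovers the bound given by Hopf's inequality.
2. We show that the bound on the regularizer is attained only by balanced simplex configurations, and that near-minimizers are close to them.
3. We describe all global minimizers of the reparameterized PRO-DSC loss for a large regularization weight, with no assumption on the solution.

## 2 Sinkhorn Block-Diagonal Regularization: Sharp Bound, Collapse, and Global Optima

We first recall the model, then study the regularizer alone, and finally turn to the complete loss. The proofs are in Appendix A.

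### 2.1 Prerequisite

Fix $k\ge2$ and $\tau>0$. Let $Y=[y_1,\dots,y_N]$ and $Z$ be $d\times N$ matrices with unit columns. As in Haeffele et al. (2021), network outputs are treated as free variables.

The Sinkhorn projection of $Y^\top Y$ with entropic weight $1/\tau$ is the unique doubly stochastic matrix $C=C(Y)$ of the form
$$C_{ij}=u_iu_j\,e^{\tau(\langle y_i,y_j\rangle-1)},\qquad u_i>0 \tag{1}$$
(Sinkhorn, 1964; Cuturi, 2013). It is positive semidefinite, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$. Its Laplacian is $I-C$, whether or not the diagonal is erased after the projection. Thus the block-diagonal regularizer is
$$r(Y)=\sum_{l=1}^k(1-\lambda_l),$$
and the reparameterized PRO-DSC loss, with $\alpha,\beta,\gamma>0$, is
$$\mathcal L(Z,Y)=-\tfrac12\log\det(I+\alpha Z^\top Z)+\tfrac\gamma2\|Z-ZC(Y)\|_F^2+\beta\,r(Y). \tag{2}$$

A *regular simplex* is a set of unit vectors $s_1,\dots,s_k$ with $\langle s_a,s_b\rangle=-1/(k-1)$ for $a\neq b$. We call $Y$ a *balanced simplex configuration* if its columns are $N/k$ copies of each $s_a$. Put
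$$\rho=e^{\tau k/(k-1)},\qquad \lambda_\star=\frac{\rho-1}{\rho+k-1},\qquad S_k=1+(k-1)\lambda_\star=\frac{k\rho}{\rho+k-1}.$$
For such a configuration, let $P$ be the orthogonal projector onto the span of the class indicators, and let $P_0=\mathbf 1\mathbf 1^\top/N$. Direct computation gives
$$C=P_0+\lambda_\star(P-P_0). \tag{3}$$

### 2.2 Minimizers of the Regularizer

Our first result needs neither symmetry nor stochasticity. Singular values are listed in decreasing order and padded with zeros.

**Theorem 1 (Higher-Order Hopf Inequality).** *Let $x_1,\dots,x_{N'}$ and $y_1,\dots,y_N$ lie in the unit ball of $\mathbb R^d$, and let $K_{ij}=p_iq_je^{\tau\langle x_i,y_j\rangle}$ with arbitrary $p_i,q_j>0$. Then, with $\eta=\frac12e^{-6\tau}$,*
$$\sum_{l\le k}\sigma_l(K)+\eta\sum_{l>k}\sigma_l(K)\le S_k\,\sigma_1(K).$$

**Remark 1.** Theorem 1 implies $\sigma_k/\sigma_1\le\lambda_\star$. By (3), both $S_k$ and $\lambda_\star$ are optimal for every $k$ and $\tau$. For $k=2$ we get $\sigma_2/\sigma_1\le\tanh\tau$, and letting $k\to\infty$ gives $\|K\|_*\le e^\tau\sigma_1(K)$. The theorem also covers unmasked softmax attention, Sinkhorn attention and normalized Gaussian affinities.

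**Theorem 2 (Neural Collapse Without Labels).** *Let $N\ge k$ and $d\ge k-1$, and put*
$$\delta_k=k-S_k=\frac{k(k-1)}{e^{\tau k/(k-1)}+k-1}.$$
*There is a constant $c$, depending only on $k$ and $\tau$, such that the following hold.*

*a) We have $r(Y)\ge\delta_k$, with equality if and only if $Y$ is a balanced simplex configuration.*

*b) For every $Y$ there are a regular simplex and labels $a(i)$, with class sizes $n_1,\dots,n_k$, such that*
$$\frac1N\sum_{i=1}^N\|y_i-s_{a(i)}\|^2+\sum_{a=1}^k\Big(\frac{n_a}N-\frac1k\Big)^2\le c\,\big(r(Y)-\delta_k\big).$$

*c) Whether or not $k$ divides $N$, every minimizer of $r$ satisfies $\|y_i-s_{a(i)}\|^2\le c/N$ for all $i$ and $|n_a-N/k|\le c$ for all $a$.*

**Remark 2.** For a free matrix, the regularizer asks for *at least* $k$ components, of any sizes. Under Sinkhorn projection it asks for *exactly* $k$ clusters, of equal sizes and with no variation inside them.

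### 2.3 Minimizers of the Complete Loss

Let $d\ge k$ and $\ell_\star=1-\lambda_\star$. As in the water-filling solution of Meng et al. (2025), define
$$g(\ell)=\Big(\frac1{\nu+\gamma\ell^2}-\frac1\alpha\Big)_+,\qquad g_0=g(0),\quad g_1=g(\ell_\star),\quad g_2=g(1).$$
Here $\nu\in(0,\alpha)$ is the unique solution of $g_0+(k-1)g_1+(d-k)g_2=N$. It exists because the left side decreases strictly from $\infty$ to $0$.

**Theorem 3 (Global Optima).** *Suppose that $2k$ divides $N$ and $k\le d\le N$. There is a constant $c$, depending only on $k$ and $\tau$, with the following property. If $\beta>c(1+\gamma N)$, then $(Z,Y)$ is a global minimizer of (2) if and only if $Y$ is a balanced simplex configuration and*
$$Z^\top Z=g_0P_0+g_1(P-P_0)+g_2Q \tag{4}$$
*for some orthogonal projector $Q$ of rank $d-k$ with constant diagonal and $QP=0$.*

**Remark 3.** The collapse of $Y$ is exact at finite $\beta$, while $Z$ need not collapse. Indeed, $g_0\ge N/d$ gives $\nu\le\alpha d/(\alpha N+d)$. Hence $g_2>0$ and $\operatorname{rank}Z=d$ whenever
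$$\gamma<\frac{\alpha^2}{\alpha+d/N}. \tag{5}$$
This is the non-collapse condition of Meng et al. (2025) for the matrix (3), when $N>k$. The class means of $Z$ have pairwise inner product $(g_0-g_1)/N>0$, so the classes are never exactly orthogonal.

## 3 Examples

**Size of the bound.** Hopf's inequality gives $r\ge(k-1)(1-\tanh\tau)$. For $k=10$, this compares with the sharp value as follows.

| $\tau$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| From Hopf's inequality | 2.15 | 0.324 | $8.2\times10^{-4}$ | $3.7\times10^{-8}$ |
| Sharp value $\delta_{10}$ | 7.48 | 4.94 | 0.336 | $1.3\times10^{-3}$ |

**Two optima with different geometry.** In the setting of Theorem 3, put $n=N/k$ and order the samples by class. Assume (5), that $k$ divides $d$, and that $0<d-k<n$. For $m<n$, let $Q_m$ be an $n\times n$ orthogonal projector of rank $m$ with constant diagonal and $Q_m\mathbf 1=0$. Since $n$ is even, Fourier modes provide one. Both of the following choices in (4) are globally optimal.

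- For $Q=I_k\otimes Q_{d/k-1}$, each class spans a subspace of dimension $d/k$. The centered classes are mutually orthogonal.
- For $Q=\frac1k\mathbf 1\mathbf 1^\top\otimes Q_{d-k}$, each class spans a subspace of dimension $d-k+1$. All centered classes are identical, so these subspaces share $d-k$ dimensions.

**The CSC quantity.** Let $G=Z^\top Z$ have block-diagonal part $G^*$, and let $M=(I-C)^2$. The CSC condition asks that $\langle M,G-G^*\rangle\to0$. At any minimizer in Theorem 3, all off-block entries of $M$ equal $-\ell_\star^2/N$, so
$$\langle M,G-G^*\rangle=-(1-1/k)\,\ell_\star^2\,(g_0-g_1).$$
This does not depend on $Q$, and it tends to zero as $\tau\to\infty$ with $\beta$ kept above the threshold. In the second example, however, corresponding samples of different classes have inner product at least $(d-k)g_2/N$, which stays away from zero by (5). Thus CSC does not force orthogonal subspaces in the reparameterized model.

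## 4 Related Work

**Deep subspace clustering.** The closest work is Meng et al. (2025), whose eigenvalue reduction for fixed $C$ we use in proving Theorem 3. Haeffele et al. (2021) characterized joint optima for $\ell_1$ and Schatten regularizers with a free $C$. Doubly stochastic affinities were used for subspace and manifold clustering by Lim et al. (2020) and Ding et al. (2023). These works do not determine the optima of the block-diagonal regularizer over Sinkhorn affinities.

**Optimal feature geometry.** Simplex optimality is well understood for supervised losses with unconstrained features (Mixon et al., 2020; Zhu et al., 2021). Wang et al. (2024) characterized the optima of maximal coding rate reduction. In these results the partition is given, whereas in Theorem 2 its existence and balance are conclusions.

**Spectra of positive matrices.** Birkhoff (1957) and Hopf (1963) control the second eigenvalue through cross-ratios of entries; see also Han & Han (2019). Recent work studies rank decay with depth in Sinkhorn attention (Lapenna et al., 2026) and low-rank approximation of softmax attention (Sui et al., 2026). To our knowledge, Theorem 1 is new for every $k\ge3$, even without its remainder term.

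**Sources of the method.** We maximize over weights to make a sum of squared eigenfunctions constant. This idea comes from extremal metrics in spectral geometry (Nadirashvili, 1996). Lemma A1 is a two-point moment comparison in the manner of Bennett (1962), and Lemma A2 is standard.

## 5 Conclusion

We found how close to block-diagonal a Sinkhorn affinity of unit vectors can be, and showed that only balanced simplex configurations attain the bound. With a large regularization weight, this determines every global optimum of reparameterized PRO-DSC. In this regime the loss accounts for the number and balance of the clusters. Any orthogonality between their within-class variations must come from the data, the network or the training procedure.

## Appendix A. Proofs of Main Results

Constants in $O(\cdot)$ depend only on $k$ and $\tau$. For $x>0$, let
$$J(x)=\int_0^1\frac{s\,ds}{1+s(x-1)},\qquad\text{so that}\qquad x-1-\log x=(x-1)^2J(x).$$
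The function $J$ is strictly decreasing. Put
$$\theta=J(\rho)=\frac{\rho-1-\log\rho}{(\rho-1)^2}.$$
Substitution shows that $\rho-J(1/\rho)=\theta\rho^2$.

**Lemma A1.** *For $c>0$ and any real $z\le\rho$,*
$$-\log c\ge1-z+\theta(z-1)^2+(z-c)\frac{\rho+1-z}\rho.$$

*Proof.* Let $f=(\rho+1-z)/\rho\ge1/\rho$. From $\log(cf)\le cf-1$ we get
$$-\log c\ge1-z+(z-c)f+\big[\log f+z(1-f)\big].$$
Since $z=1+\rho(1-f)$, the bracket equals $(1-f)^2(\rho-J(f))$. This is at least $(1-f)^2\theta\rho^2=\theta(z-1)^2$. ∎

Let $\omega_l=1$ for $l\le k$ and $\omega_l=\eta$ for $l>k$. Then $\|K\|_\omega=\sum_l\omega_l\sigma_l(K)$ is a convex combination of the Ky Fan $k$-norm and the nuclear norm, so it is a unitarily invariant norm. For real vectors $f,f'$, write $K(s)_{ij}=e^{s(f_i+f'_j)}K_{ij}$.

**Lemma A2.** *If $K\ne0$, then $s\mapsto\log\|K(s)\|_\omega$ is convex on $\mathbb R$.*

*Proof.* The map $s\mapsto K(s)$ is entire, and unitary invariance gives $\|K(s)\|_\omega=\|K(\operatorname{Re}s)\|_\omega$. Apply Hadamard's three-lines theorem to $\Lambda(K(s))$ for each linear functional $\Lambda$ of dual norm one, and take the supremum. ∎

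### Proof of Theorem 1

*Step 1: an extremal scaling.* Keep the points fixed. The ratio $\|K\|_\omega/\sigma_1(K)$ is continuous as $p,q$ range over probability vectors, so it attains a maximum $S\ge1$. It suffices to prove $S\le S_k$.

Take a maximizer, delete its zero rows and columns, and normalize $\sigma_1=1$. Write its singular value decomposition as $K=\sum_l\sigma_lv_lw_l^\top$. By Perron's theorem, $\sigma_1$ is simple and we may take $v_1,w_1>0$.

Let $H=\sum_l\omega_lv_lw_l^\top$. For all $f,f'$, von Neumann's trace inequality and maximality give
$$\langle H,K(s)\rangle\le\|K(s)\|_\omega\le S\,\sigma_1(K(s)), \tag{6}$$
with equality at $s=0$. The two outer functions are differentiable at $0$, so their derivatives agree. As $f,f'$ are arbitrary,
$$\sum_l\omega_l\sigma_lv_l(i)^2=Sv_1(i)^2,\qquad\sum_l\omega_l\sigma_lw_l(j)^2=Sw_1(j)^2. \tag{7}$$

Let $\mathbb E$ denote expectation over independent indices $i,j$ with probabilities $v_1(i)^2$ and $w_1(j)^2$. The common derivative in (6) is $S\,\mathbb E(f_i+f'_j)$. Lemma A2 therefore yields
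$$\log\|K(1)\|_\omega\ge\log S+\mathbb E(f_i+f'_j). \tag{8}$$

*Step 2: a moment bound.* Define
$$c_{ij}=\frac{K_{ij}}{v_1(i)w_1(j)},\qquad z_{ij}=\frac{\sum_{l\le k}\sigma_lv_l(i)w_l(j)}{v_1(i)w_1(j)},\qquad T=\sum_{l>k}\sigma_l.$$
By (7) and Cauchy–Schwarz, $z_{ij}\le S$. Orthonormality gives
$$\mathbb E_ic_{ij}=\mathbb E_jc_{ij}=1,\qquad\mathbb Ez=1,\qquad\mathbb E\,cz=\mathbb Ez^2=\sum_{l\le k}\sigma_l^2.$$
Put $m=S/\rho$ and apply Lemma A1 to $c_{ij}/m$ and $z_{ij}/m$. The last term of the lemma has mean zero, so
$$\log S-\mathbb E\log c\ge\log\rho+1-\frac\rho S+\frac\theta{m^2}\,\mathbb E(z-m)^2.$$
Since $\sum_{l\le k}\sigma_l=S-\eta T$, Cauchy–Schwarz gives
$$\mathbb E(z-m)^2=(1-m)^2+\sum_{l=2}^k\sigma_l^2\ge\frac{(S-m-\eta T)^2}k\ge\frac{(S-m)^2-2\eta T(S-m)}k.$$
Now $S-m=(\rho-1)m$, $\theta(\rho-1)\le1$ and $2/(km)\le\rho\le e^{2\tau}$. Also $(1-1/k)\log\rho=\tau$ and $1+(\rho-1)/k=\rho/S_k$. Substituting these, we obtain
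$$\log S-\mathbb E\log c\ge\tau+\frac\rho{S_k}-\frac\rho S-\eta e^{2\tau}T. \tag{9}$$

*Step 3: a geometric bound.* Let $\bar x=\mathbb Ex_i$ and $\tilde x_i=x_i-\bar x$, and define $\bar y,\tilde y_j$ likewise. Then
$$V:=\tfrac12\mathbb E\|\tilde x_i-\tilde y_j\|^2\le1-\tfrac12(\|\bar x\|^2+\|\bar y\|^2).$$
Consider
$$B_{ij}=v_1(i)w_1(j)\,e^{-\tau\|\tilde x_i-\tilde y_j\|^2/2}.$$
The Gaussian kernel is an inner product of unit vectors. Hence $B$ is a product of two matrices of Frobenius norm one, and $\|B\|_*\le1$.

Expanding the square shows that $B=K(1)$ for suitable $f,f'$, and then
$$\log c_{ij}=-\tfrac\tau2\|\tilde x_i-\tilde y_j\|^2-f_i-f'_j.$$
By (8) and $\log x\le x-1$,
$$\log S-\mathbb E\log c\le\tau V+\log\|B\|_\omega\le\tau V-(1-\eta)\sum_{l>k}\sigma_l(B). \tag{10}$$
In particular, $-\mathbb E\log c\le\tau V$.

To compare the singular values of $B$ and $K$, write $\log c_{ij}=\tau\langle\tilde x_i,\tilde y_j\rangle+F_i+F'_j$, where $F_i=-f_i-\frac\tau2\|\tilde x_i\|^2$ and $F'_j=-f'_j-\frac\tau2\|\tilde y_j\|^2$. Jensen's inequality in each index gives $F_i+\mathbb EF'\le0$ and $\mathbb EF+F'_j\le0$. Adding them, $F_i+F'_j\le-\mathbb E\log c\le\tau V$. Thus
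$$-f_i-f'_j\le\tau\big(V+\tfrac12\|\tilde x_i\|^2+\tfrac12\|\tilde y_j\|^2\big)\le\tau(2+\|\bar x\|+\|\bar y\|)\le4\tau.$$
It follows that $\sigma_l(K)\le e^{4\tau}\sigma_l(B)$ for every $l$, and (10) gives
$$\log S-\mathbb E\log c\le\tau-(1-\eta)e^{-4\tau}T. \tag{11}$$

Our choice of $\eta$ satisfies $\eta e^{2\tau}\le(1-\eta)e^{-4\tau}$. Comparing (9) and (11) gives $\rho/S_k\le\rho/S$, that is, $S\le S_k$. ∎

### Proof of Theorem 2

We need a lemma that recovers a simplex from pairwise inner products. For $t\in[-1,1]$, let $h(t)=(1-t)\big(t+\frac1{k-1}\big)^2\ge0$.

**Lemma A3.** *Let $d\ge k-1$, let $y_1,\dots,y_N$ be unit vectors in $\mathbb R^d$, and put*
$$\delta=\frac1{N^2}\sum_{i,j}h(\langle y_i,y_j\rangle)+\Big\|\frac1N\sum_iy_i\Big\|^2.$$
*For some regular simplex and labels, the left side of Theorem 2(b) is $O(\delta)$.*

*Proof.* That quantity is always bounded, so we may assume that $\delta$ is small in terms of $k$. Call two unit vectors *near* if their inner product is at least $1/2$. Checking $t<1/2$ and $t\ge1/2$ separately gives
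$$\Big(t+\frac1{k-1}-\frac k{k-1}\mathbf 1_{\{t\ge1/2\}}\Big)^2\le2h(t). \tag{12}$$
For a unit vector $x$, let $\bar h(x)=\frac1N\sum_jh(\langle x,y_j\rangle)$. By (12) and Cauchy–Schwarz, the fraction of samples near $x$ is $1/k+O(\sqrt\delta+\bar h(x)^{1/2})$.

We choose samples $x_1,\dots,x_k$ in turn. Suppose that $a<k$ have been chosen, each with $\bar h(x_b)=O(\delta)$. At least a fraction $1/(2k)$ of the samples are near none of them. The nonnegative function $\bar h(y)+\sum_{b\le a}h(\langle y,x_b\rangle)$ has sample mean $O(\delta)$, so it is $O(\delta)$ at one of those samples. Take that sample as $x_{a+1}$. At the end, (12) gives
$$\langle x_a,x_b\rangle=-\frac1{k-1}+O(\sqrt\delta)\qquad(a\ne b). \tag{13}$$
In particular, $\|\sum_ax_a\|\le1/2$.

Let $y$ be a unit vector. If it is near $x_a$, then $\|y-x_a\|^2\le8h(\langle y,x_a\rangle)$. If it is near none of them, then $\sum_a(\langle y,x_a\rangle+\frac1{k-1})\ge\frac12$ shows that $h(\langle y,x_a\rangle)\ge1/(8k^2)$ for some $a$. In both cases,
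$$\min_a\|y-x_a\|^2\le32k^2\sum_ah(\langle y,x_a\rangle).$$
Labeling each sample by its closest $x_a$ therefore gives $\frac1N\sum_i\|y_i-x_{a(i)}\|^2=O(\delta)$.

It follows that $\|\sum_a(n_a/N)x_a\|=O(\sqrt\delta)$. Taking the inner product with $x_b$ and using (13) gives $n_b/N=1/k+O(\sqrt\delta)$. Hence $\|\sum_ax_a\|=O(\sqrt\delta)$.

Let $X$ have columns $x_a-\frac1k\sum_bx_b$. Then $X\mathbf 1=0$ and
$$X^\top X=\tfrac k{k-1}\big(I-\tfrac1k\mathbf 1\mathbf 1^\top\big)+O(\sqrt\delta).$$
Replacing the $k-1$ nonzero singular values of $X$ by $\sqrt{k/(k-1)}$ moves it by $O(\sqrt\delta)$ and produces a regular simplex. ∎

*Parts (a) and (b).* Put $\varepsilon=r(Y)-\delta_k=S_k-\sum_{l\le k}\lambda_l$ and $W=\operatorname{tr}C=\|u\|^2$. Theorem 1, applied to $C$, gives
$$\varepsilon\ge\eta\sum_{l>k}\lambda_l\ge0,\qquad1\le W\le S_k/\eta,\qquad|W-S_k|=O(\varepsilon). \tag{14}$$
Now let $\mathbb E$ denote expectation over independent $i,j$ with probabilities $\mu_i=u_i^2/W$. Define
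$$t_{ij}=\langle y_i,y_j\rangle,\qquad\zeta_{ij}=e^{\tau(t_{ij}+1/(k-1))}\le\rho,\qquad\chi=1-\frac{u^\top Cu}W\ge0.$$
By (1),
$$\mathbb E\log\zeta=\frac{\log\rho}k+\tau\|\mathbb Ey_i\|^2,\qquad\mathbb E\zeta=\frac\rho W(1-\chi),\qquad\mathbb E\zeta^2=\frac{\rho^2}{W^2}\sum_l\lambda_l^2.$$
With $\Delta=\sum_{l=2}^k(\lambda_l-\lambda_\star)^2$, we also have
$$\sum_l\lambda_l^2\ge1+(k-1)\lambda_\star^2-2\lambda_\star\varepsilon+\Delta.$$

Consider
$$D=\zeta-1-\log\zeta-\theta(\zeta-1)^2=(\zeta-1)^2\big(J(\zeta)-J(\rho)\big)\ge0.$$
Taking its expectation gives
$$\mathbb ED+\tau\|\mathbb Ey_i\|^2+\frac{(1+2\theta)\rho}W\chi+\frac{\theta\rho^2}{W^2}\Delta\le\Phi(W)+2\theta\rho^2\varepsilon, \tag{15}$$
where
$$\Phi(W)=\frac{(1+2\theta)\rho}W-\frac{\theta\rho^2}{W^2}\big(1+(k-1)\lambda_\star^2\big)-1-\theta-\frac{\log\rho}k.$$
We have $\rho/S_k=(\rho+k-1)/k$ and $(\rho/S_k)^2(1+(k-1)\lambda_\star^2)=(\rho^2+k-1)/k$. Therefore
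$$k\,\Phi(S_k)=\rho-1-\log\rho-\theta(\rho-1)^2=0.$$
Since $\Phi$ is Lipschitz on $[1,\infty)$, (14) and (15) imply
$$\mathbb ED+\|\mathbb Ey_i\|^2+\chi+\Delta=O(\varepsilon). \tag{16}$$

We now pass to uniform weights. On $(0,\rho]$ we have $J'\le-1/(3\rho^2)$, and on $[-1,1]$ we have $d\zeta/dt\ge\tau e^{-\tau}$. Hence $h(t_{ij})=O(D_{ij})$. The row-sum equations in (1) give $u_i/u_j\le e^{2\tau}$, so $\mu_i\ge e^{-4\tau}/N$. Thus $N^{-2}\sum_{i,j}h(t_{ij})=O(\varepsilon)$.

Let $\hat u=u/\|u\|$ and $e=\mathbf 1/\sqrt N$. Since $\lambda_2\le\tanh\tau$ by Remark 1,
$$\chi\ge(1-\lambda_2)\big(1-\langle\hat u,e\rangle^2\big)\ge\tfrac12(1-\tanh\tau)\|\hat u-e\|^2.$$
So $\sum_i|\mu_i-1/N|\le2\|\hat u-e\|=O(\sqrt\varepsilon)$, and (16) gives $\|\frac1N\sum_iy_i\|^2=O(\varepsilon)$.

Lemma A3 now proves (b). Part (a) follows from (14), from (b) with $\varepsilon=0$, and from (3).

*Part (c).* Place the samples on a regular simplex in proportions $\pi_a>0$. Then $C$ has rank $k$, and $u_i=\xi_{a(i)}/\sqrt N$, where
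$$\xi_a\sum_be^{\tau(\langle s_a,s_b\rangle-1)}\pi_b\xi_b=1.$$
In the variables $\log\xi_a$, the Jacobian of this system is the identity plus a positive stochastic matrix, which is invertible. Thus $r=k-\sum_a\pi_a\xi_a^2$ is a smooth symmetric function of $\pi$. Its derivative along $\sum_a\pi_a=1$ vanishes at the uniform vector.

Class sizes differing by at most one therefore give $r-\delta_k=O(N^{-2})$. Every minimizer satisfies the same bound, and (b) yields (c). ∎

### Proof of Theorem 3

*A lower bound.* For $\ell\in[0,1]$, let
$$\psi(\ell)=\min_{x\ge0}\Big\{-\tfrac12\log(1+\alpha x)+\tfrac12(\nu+\gamma\ell^2)x\Big\}.$$
The unique minimizer is $x=g(\ell)$. Hence $\psi'(\ell)=\gamma\ell g(\ell)\in[0,\gamma N]$. This derivative is Lipschitz, and almost everywhere
$$\psi''(\ell)\ge-\frac{2\gamma^2\ell^2}{(\nu+\gamma\ell^2)^2}\ge-\frac2{\ell^2}.$$

Take any feasible $(Z,Y)$, and put $\ell_l=1-\lambda_l$ and $\varepsilon=r(Y)-\delta_k$. The $d$ largest eigenvalues $x_1\ge\dots\ge x_d$ of $G=Z^\top Z$ sum to $N$, and the others vanish. The trace inequality for symmetric matrices gives
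$$\|Z-ZC\|_F^2=\operatorname{tr}\big(G(I-C)^2\big)\ge\sum_{l\le d}x_l\ell_l^2. \tag{17}$$
Equality holds if and only if some orthonormal basis diagonalizes $G$ with decreasing eigenvalues and $(I-C)^2$ with increasing eigenvalues (Theobald, 1975). Consequently,
$$\mathcal L(Z,Y)\ge\sum_{l\le d}\psi(\ell_l)-\frac{\nu N}2+\beta(\delta_k+\varepsilon). \tag{18}$$

By Remark 1 and (3), the numbers $\ell_\star,\ell_2,\dots,\ell_k$ are all at least $1-\tanh\tau$. Also $\sum_{l=2}^k(\ell_l-\ell_\star)=\varepsilon$. Taylor's formula and (16) give
$$\sum_{l=2}^k\psi(\ell_l)\ge(k-1)\psi(\ell_\star)+\psi'(\ell_\star)\varepsilon-\frac\Delta{(1-\tanh\tau)^2}\ge(k-1)\psi(\ell_\star)-O(\varepsilon).$$
For the remaining indices, (14) gives
$$\sum_{l=k+1}^d\psi(\ell_l)\ge(d-k)\psi(1)-\gamma N\varepsilon/\eta.$$
Thus, for a constant $c$ depending only on $k$ and $\tau$,
$$\mathcal L(Z,Y)\ge\mathcal L_\star+\big(\beta-c(1+\gamma N)\big)\varepsilon, \tag{19}$$
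where $\mathcal L_\star=\psi(0)+(k-1)\psi(\ell_\star)+(d-k)\psi(1)-\nu N/2+\beta\delta_k$.

*Attainment.* By (3), every pair described in the theorem has loss $\mathcal L_\star$. To see that such a pair exists, index the samples by $\mathbb Z_k\times\mathbb Z_n$, where $n=N/k$ and the first coordinate is the class.

The $N-k$ characters that are nontrivial on $\mathbb Z_n$ are orthogonal to the class indicators. They are closed under conjugation, and one of them is real because $n$ is even. So they contain a conjugation-closed subset of size $d-k$. The projector $Q$ onto its span is real, has constant diagonal and satisfies $QP=0$.

The right side of (4) is then positive semidefinite, has rank at most $d$, and has unit diagonal by the choice of $\nu$. It is therefore the Gram matrix of a feasible $Z$.

*Necessity.* Let $\beta>c(1+\gamma N)$. By (19), every minimizer has $\varepsilon=0$, so $Y$ is a balanced simplex configuration by Theorem 2. Equality in (18) forces $x_l=g(\ell_l)$ and equality in (17).

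The matrix $(I-C)^2$ has the distinct eigenvalues $0,\ell_\star^2,1$, with projectors $P_0$, $P-P_0$ and $I-P$. Hence $G$ has the form (4), with $Q$ of rank $d-k$ and $QP=0$. If $g_2>0$, the unit diagonal of $G$ forces $Q$ to have constant diagonal. If $g_2=0$, the projector constructed above serves. ∎

## Appendix B. Limitations

Since the features are free, our results describe the optimal geometry but not which samples are grouped together. They concern global optima, and do not address training dynamics.

Theorems 1 and 2 hold at every temperature, but the stability constants grow exponentially with $\tau$. The same is true of the threshold in Theorem 3, and we do not claim that it covers the hyper-parameters used in practice.

Finally, Theorem 3 keeps the diagonal of $C$ in the self-expressive term, as does the analysis of Meng et al. (2025). Erasing the diagonal after the projection has no effect on Theorem 2.
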